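# Pooled Regression or Direct Comparison? A Finite-Sample Proof of the Regret Reversal under a Hard Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget-constrained treatment policy can be learned by fitting a model of the conditional average treatment effect (CATE) or by empirical welfare maximization (EWM). In a four-type knapsack model, Anonymous (2026) computed the limiting regret of both methods and found the level of misspecification at which their ranking reverses. That proof uses a variance expansion and a central limit theorem for each method. We give a shorter proof that needs no normal approximation. Both methods see the outcomes only through four type means, which are exactly Gaussian given the covariates. The theorem therefore has an exact finite-sample form, and its asymptotic form follows from the law of large numbers. The same identity gives the results for a correctly specified model. A three-term algebraic identity extends the results to estimated scores, with or without sample splitting.

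## 1 Introduction

When every batch of units has a fixed budget, a decision maker must weigh one expensive treatment against several cheap ones. One way to learn this choice is to fit a CATE model and optimize the fitted effects. Another is to maximize an estimate of welfare directly (Kitagawa and Tetenov, 2018).

Anonymous (2026), called the source paper below, compares the two approaches near an allocation boundary. Its main result, Theorem 3 there, gives the limiting regrets of inverse-variance CATE and EWM under a local model deviation of size $\rho$. It shows that CATE wins below an explicit threshold $\rho_*>0$ and EWM wins above it. The proof analyzes the unconditional law of each decision statistic, which is a mixture over the random type counts and is approximated by a normal law. This raises the following question:

> *Does the regret reversal need a distributional approximation at all?*

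In this paper, we show that it does not. Once the covariates are fixed, each method takes the sign of a linear combination of the same four independent normal variables. Its regret is then a constant times one value of the normal distribution function. The only random quantity left to converge is the vector of type frequencies.

Our **contributions** are the following: (1) We prove the reversal theorem in full, together with an exact conditional version (Theorem 2). The whole proof is in Sections A–C and D.2, and it uses no result of the source paper. (2) We obtain the source paper's Theorems 1 and 2 from the same formula (Theorem 1). (3) We prove its Theorem 4 without using independence between folds (Theorem 3).

## 2 Related Work

**The hard-budget comparison.** The model, the regret limits and the thresholds are due to Anonymous (2026), whose proof is the only earlier one we know. We keep its observations that one batch composition determines the regret and that each criterion reduces to a sign, and we prove both afresh. Our closing algebra in Section D is essentially theirs. They also use the conditional Gaussian law of the type sums to generate simulations (their Appendix J), whereas we use it as the proof. Table 1 lists the differences.

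*Table 1: Steps of the two proofs.*

| Step | Source paper | This paper |
|---|---|---|
| Knapsack | Cases by number of expensive units, then six cheap pairs (App. D) | One comparison, valid for fitted and true effects |
| EWM criterion | Count of sample triples (App. E) | Symmetry, with no count |
| Error probability | Variance expansion and central limit theorem for each statistic (Apps. F, H) | One exact normal probability |
| Estimated scores | Conditional bias and variance bounds on held-out folds (App. K) | One identity and Chebyshev's inequality |

**Gaussian treatment choice.** Local Gaussian analysis of treatment rules was developed by Hirano and Porter (2009). The regret of a linear sign rule with independent normal inputs is a standard calculation; see Ishihara and Kitagawa (2026, eq. (10)) and Ishihara and Kurisu (2024, eq. (6)). Our Proposition 3 is that calculation applied conditionally. Whether to pool across covariate values is studied by Manski (2004), Stoye (2012), and Ishihara and Kurisu (2024). Lan et al. (2025) establish a related bias–variance tradeoff under local misspecification for smooth optimization problems.

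**Estimated scores.** Doubly robust scores originate with Robins et al. (1994). Splitting their error into centered terms and a product term is standard (Chernozhukov et al., 2018). It is also known that sample splitting can be avoided for simple or stable nuisance estimators; see Chen et al. (2022). Section E is an elementary instance of these ideas.

## 3 Problem Setup

**Data and scores:** The sample consists of $n$ independent copies of $(X,A,Y)$, with binary treatment $A$. The type $X\in\{E,L_1,L_2,N\}$ has fixed positive probabilities $p=(p_E,p_1,p_2,p_N)$. We identify a function of the type with a vector $f=(f_E,f_1,f_2,f_N)$.

Let $\mu_j(t)=\mathbb E[Y\mid A=j,X=t]$ and $e(t)=\mathbb P(A=1\mid X=t)\in[\eta,1-\eta]$, where $\eta>0$ is fixed. Under consistency, ignorability and no interference, the CATE is $\tau=\mu_1-\mu_0$. The oracle scores are

$$\Gamma_i=\tau(X_i)+\frac{A_i\{Y_i-\mu_1(X_i)\}}{e(X_i)}-\frac{(1-A_i)\{Y_i-\mu_0(X_i)\}}{1-e(X_i)}.\tag{1}$$

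**Allocation and regret:** A deployment batch $x=(x_1,x_2,x_3)$ has probability $P(x)=p_{x_1}p_{x_2}p_{x_3}$. Type $E$ costs 2, the three cheap types cost 1, and the budget is 2. The policy $\pi_f$ selects, with fixed tie-breaking, a feasible $z\in\{0,1\}^3$ that maximizes $Q_f(z;x)=\frac13\sum_j z_jf(x_j)$. Value and regret are

$$V(\pi)=\sum_xP(x)\,Q_\tau(\pi(x);x),\qquad \mathcal R(\pi)=V(\pi_\tau)-V(\pi).\tag{2}$$

**Working model:** Fix $u>g>0$, $0<v<u-g$, $r>0$ and $\kappa\ne0$. The fitted effects are $f_\theta=b+\theta\psi$ for $|\theta|\le\bar\theta$, where

$$b=(2u,\ u+g,\ u-g,\ v),\qquad \psi=(r,0,0,\kappa).$$

**Assumption 1** (Parameter range)**.** $0<\bar\theta\max\{r,|\kappa|,|r-\kappa|\}<\min\{v,\ u-g-v,\ 2g\}$.

**Assumption 2** (Local Gaussian experiment)**.** *For fixed $s\in\{-1,1\}$, $h>0$, $\rho\ge0$ and $\sigma_t>0$,*

$$\tau=b+\frac{s\delta}{\sqrt n},\qquad \delta=h\,(r,0,0,(1-\rho)\kappa),\qquad \Gamma_i\mid X_i=t\ \sim\ \mathcal N(\tau_t,\sigma_t^2).$$

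Assumption 1 follows from condition (19) of the source paper, and Assumption 2 is its (21) with (39)–(41). The working model is correct when $\rho=0$.

**Learning criteria:** Given positive type weights $w$, the CATE policy $\widehat\pi_R(w)$ is $\pi_{f_\theta}$ at a minimizer over $|\theta|\le\bar\theta$ of

$$\frac1n\sum_{i=1}^nw(X_i)\{\Gamma_i-f_\theta(X_i)\}^2.\tag{3}$$

The EWM policy $\widehat\pi_D$ maximizes, over the same policies,

$$\widehat V(\pi)=\frac1{n(n-1)(n-2)}\sum_{i_1,i_2,i_3\text{ distinct}}\ \frac13\sum_{j=1}^3\pi_j(X_{i_1},X_{i_2},X_{i_3})\,\Gamma_{i_j}.\tag{4}$$

## 4 Exact Comparison of CATE Estimation and EWM

We first reduce both methods to a sign by deterministic arguments. We then compute the probability of a wrong sign once and read off each comparison.

### 4.1 Which Batches Matter?

Call a batch *critical* if it is one of the six orderings of $(E,L_1,L_2)$. Define

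$$\ell(f)=f_E-f_1-f_2,\qquad U=\{f:\ 0<f_N<f_2,\ \ \max(f_1+f_N,\,2f_2)<f_E<2f_1\}.$$

**Proposition 1** (Knapsack structure)**.** *The set $U$ contains every $f_\theta$, and it contains $\tau$ for all $n$ at least some $n_0$. On a noncritical batch, all policies $\pi_f$ with $f\in U$ treat the same multiset of types. On a critical batch, such a policy treats either $E$ or the pair $\{L_1,L_2\}$. It treats $E$ if $\ell(f)>0$ and the pair if $\ell(f)<0$.*

The proof is in Section A. From now on, $n\ge n_0$.

### 4.2 One Regret Formula for Both Criteria

Let $\widehat p_t$ be the sample frequency of type $t$ and $\bar\Gamma_t$ its mean score. We write $\widehat p>0$ when all four types occur. For a positive vector $q$, give each method a coefficient vector:

$$a(q)=(q_tw_t\psi_t)_t\quad\text{for CATE},\qquad a(q)=(1,-1,-1,0)\quad\text{for EWM}.$$

Set $S=a(\widehat p)\cdot(\bar\Gamma-b)$ and $K=2p_Ep_1p_2hr$.

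**Proposition 2** (Sign reduction)**.** *For either method and arbitrary real scores, $0\le\sqrt n\,\mathcal R(\widehat\pi)\le K$. If $\widehat p>0$ and $S\ne0$, then*

$$\sqrt n\,\mathcal R(\widehat\pi)=K\,\mathbf 1\{sS<0\}.$$

**Proposition 3** (Exact regret)**.** *Let $\Phi$ be the standard normal distribution function, and define the index of a method by*

$$I(q)=\frac{a(q)\cdot\delta}{\sqrt{\sum_ta_t(q)^2\sigma_t^2/q_t}}.\tag{5}$$

*On the event $\widehat p>0$,*

$$\sqrt n\,\mathbb E[\mathcal R(\widehat\pi)\mid X_1,\dots,X_n]=K\,\Phi(-I(\widehat p)).\tag{6}$$

*Consequently, $\sqrt n\,\mathbb E\mathcal R(\widehat\pi)\to K\,\Phi(-I(p))$.*

The proofs are in Sections B and C. We call this limit the *local regret*. A larger index means a strictly smaller regret, so it remains to compare indices. For this purpose, put

$$H_E=\frac{p_Er^2}{\sigma_E^2},\quad H_N=\frac{p_N\kappa^2}{\sigma_N^2},\quad M=H_E+H_N,\quad T_D=\frac{\sigma_E^2}{p_E}+\frac{\sigma_1^2}{p_1}+\frac{\sigma_2^2}{p_2}.\tag{7}$$

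By (5), the EWM index is $I_D=hr/\sqrt{T_D}$ for every $\rho$. Since $T_D>\sigma_E^2/p_E$,

$$r^2/T_D<H_E<M.\tag{8}$$

### 4.3 Correct Model: What Pooling Gains

**Theorem 1** (Source paper, Theorems 1 and 2)**.** *Under Assumptions 1 and 2 with $\rho=0$, the local regrets of EWM and CATE are $K\Phi(-I_D)$ and $K\Phi(-I_R(w))$, where*

$$I_R(w)=h\,\frac{\sum_tp_tw_t\psi_t^2}{\sqrt{\sum_tp_tw_t^2\psi_t^2\sigma_t^2}}.$$

*The weights $w_t^*=\sigma_t^{-2}$ maximize this index, and $I_R(w^*)=h\sqrt M>I_D$. With $C_E=p_Er^2$ and $C_N=p_N\kappa^2$, unweighted CATE beats EWM when $\sigma_N^2$ is below*

$$\sigma_{N,*}^2=\frac{(C_E+C_N)^2T_D/r^2-C_E\sigma_E^2}{C_N}>0,$$

*and loses when $\sigma_N^2$ is above it.*

### 4.4 Misspecified Model: The Reversal

**Theorem 2** (Main theorem; part (a) is the source paper's Theorem 3)**.** *Under Assumptions 1 and 2, define*

$$I_R^*(\rho)=h\,\frac{H_E+(1-\rho)H_N}{\sqrt M},\qquad \rho_*=\frac{M-r\sqrt{M/T_D}}{H_N}.$$

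*(a) For either sign $s$,*

$$\sqrt n\,\mathbb E\mathcal R(\widehat\pi_R(w^*))\to K\Phi(-I_R^*(\rho)),\qquad \sqrt n\,\mathbb E\mathcal R(\widehat\pi_D)\to K\Phi(-I_D).$$

*The threshold $\rho_*$ is positive. The CATE limit is strictly smaller for $\rho<\rho_*$, the limits agree at $\rho_*$, and the EWM limit is strictly smaller for $\rho>\rho_*$.*

*(b) Let $n\ge n_0$ and $\widehat p>0$, and replace $p$ by $\widehat p$ in (7). Conditionally on the covariates, the two limits become equalities, and the same ordering holds.*

Both theorems are proved in Section D. Part (b) says that each such realized design has its own exact threshold, of which $\rho_*$ is the limit. For $p=(0.2,0.2,0.2,0.4)$, $r=\kappa=1$ and unit variances, we get $M=0.6$, $T_D=15$ and $\rho_*=1$. This is the crossing seen in the source paper's simulations.

### 4.5 Extension to Estimated Scores

Partition the sample into a fixed number of folds, independently of the data. On each fold, compute (1) from estimates $(\widehat\mu_0,\widehat\mu_1,\widehat e)$, using $\widehat\mu_1-\widehat\mu_0$ for $\tau$.

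**Theorem 3** (Contains the source paper's Theorem 4)**.** *Under Assumptions 1 and 2, suppose that on each fold $\widehat e\in[\eta,1-\eta]$ and, in $L_2(p)$ for $j=0,1$,*

$$\|\widehat e-e\|+\|\widehat\mu_j-\mu_j\|=o_p(1),\qquad \|\widehat e-e\|\,\|\widehat\mu_j-\mu_j\|=o_p(n^{-1/2}).$$

*Then using the estimated scores changes $\sqrt n\,S$ by $o_p(1)$ and preserves all the local regrets above. This remains true if the weights are replaced by consistent positive estimates. It also holds for non-Gaussian scores with the same conditional means and variances and uniformly bounded fourth moments.*

The estimates may depend on the whole sample, so cross-fitting is allowed but not required. The proof is in Section E.

## 5 Conclusion

In the four-type model, CATE estimation and EWM are two linear sign rules applied to the same conditionally Gaussian vector. One normal probability gives both regrets, and the reversal threshold is the root of a linear equation. The exact formula relies on Gaussian scores, as assumed in the original theorem. Without that assumption, the limits persist under the moment condition of Theorem 3.

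## Reproducibility Statement

All proofs appear below. No simulations were run.

## AI Use Statement

This paper was written by an AI system. The proofs have not been machine-checked.

## References

Anonymous. CATE Estimation or Empirical Welfare Maximization? A Statistical Analysis of Causal Decision Making under a Hard Budget. Submission to ICLR 2027, 2026.

Qizhao Chen, Vasilis Syrgkanis, and Morgane Austern. Debiased Machine Learning without Sample-Splitting for Stable Estimators. *arXiv:2206.01825*, 2022.

Victor Chernozhukov, Denis Chetverikov, Mert Demirer, Esther Duflo, Christian Hansen, Whitney Newey, and James Robins. Double/Debiased Machine Learning for Treatment and Structural Parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

Keisuke Hirano and Jack R. Porter. Asymptotics for Statistical Treatment Rules. *Econometrica*, 77(5):1683–1701, 2009.

Takuya Ishihara and Toru Kitagawa. Evidence Aggregation for Treatment Choice. *arXiv:2108.06473*, version of September 2026.

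Takuya Ishihara and Daisuke Kurisu. Shrinkage Methods for Treatment Choice. *arXiv:2210.17063*, version of June 2024.

Toru Kitagawa and Aleksey Tetenov. Who Should Be Treated? Empirical Welfare Maximization Methods for Treatment Choice. *Econometrica*, 86(2):591–616, 2018.

Haixiang Lan, Luofeng Liao, Adam N. Elmachtoub, Christian Kroer, Henry Lam, and Haofeng Zhang. The Bias-Variance Tradeoff in Data-Driven Optimization: A Local Misspecification Perspective. *arXiv:2510.18215*, 2025.

Charles F. Manski. Statistical Treatment Rules for Heterogeneous Populations. *Econometrica*, 72(4):1221–1246, 2004.

James M. Robins, Andrea Rotnitzky, and Lue Ping Zhao. Estimation of Regression Coefficients When Some Regressors Are Not Always Observed. *Journal of the American Statistical Association*, 89(427):846–866, 1994.

Jörg Stoye. Minimax Regret Treatment Choice with Covariates or with Limited Validity of Experiments. *Journal of Econometrics*, 166(1):138–156, 2012.

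## A Proof of the Knapsack Structure

At $b$, the five inequalities defining $U$ have slacks $v$, $u-g-v$, $u-g-v$, $2g$ and $2g$. Passing to $f_\theta$ changes them by $\theta$ times $\kappa$, $-\kappa$, $r-\kappa$, $r$ and $-r$. Hence $f_\theta\in U$ by Assumption 1. Since $U$ is open and $\tau\to b$, also $\tau\in U$ for large $n$.

Every $f\in U$ satisfies $0<f_N<f_2<f_1$. The best cheap bundle in a batch therefore consists of its two highest-ranked cheap units, or all of them if there are fewer than two. Its types do not depend on $f$. Its only competitor is a single $E$, if one is present.

The bundle $\{L_1,L_1\}$ beats $E$. Any other cheap bundle except $\{L_1,L_2\}$ has total score at most $\max(f_1+f_N,2f_2)$ and loses to $E$. This leaves $E$ against $\{L_1,L_2\}$, which is the critical batch and is decided by $\ell(f)$. ∎

## B Proof of the Sign Reduction

By Proposition 1, a policy $\pi_{f_\theta}$ can incur regret only on the six critical batches. Each has probability $p_Ep_1p_2$. Since $\ell(\tau)=shr/\sqrt n$, the right choice there is $E$ when $s=1$ and the pair when $s=-1$. The wrong choice costs $hr/(3\sqrt n)$. Thus $\sqrt n\,\mathcal R$ is $K/6$ times the number of wrong choices.

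It now suffices to show, when $\widehat p>0$, that each method treats $E$ on all critical batches if $S>0$ and the pair on all of them if $S<0$.

**CATE.** Grouped by type, the loss (3) is

$$\theta^2\sum_t\widehat p_tw_t\psi_t^2-2\theta S+\text{const}.$$

Its minimizer on $[-\bar\theta,\bar\theta]$ has the sign of $S$. So does $\ell(f_\theta)=\theta r$, and Proposition 1 gives the claim.

**EWM.** Group the index triples in (4) by their type pattern $x$, and let $\widehat P(x)$ be the fraction with that pattern. Each group is invariant under permutations of the indices within a type. The average of $\Gamma_{i_j}$ over a nonempty group is therefore $\bar\Gamma_{x_j}$, which gives

$$\widehat V(\pi)=\sum_x\widehat P(x)\,Q_{\bar\Gamma}(\pi(x);x).$$

For $\pi=\pi_{f_\theta}$, the noncritical terms do not depend on $\theta$. Each critical term has $\widehat P(x)>0$, and choosing $E$ over the pair changes $Q_{\bar\Gamma}$ by $\ell(\bar\Gamma)/3$. This equals $S/3$ because $\ell(b)=0$. Any $\theta$ with the sign of $S$ takes the strictly better option in all six terms, so every maximizer must do the same. ∎

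## C Proof of the Exact Regret Formula

Fix covariates with $\widehat p>0$. The four type means average disjoint sets of independent normal variables. They are therefore independent, with

$$s\sqrt n\,(\bar\Gamma_t-b_t)\sim\mathcal N(\delta_t,\ \sigma_t^2/\widehat p_t).\tag{9}$$

The vector $a=a(\widehat p)$ is now fixed and nonzero. Hence $s\sqrt n\,S$ is normal with mean $a\cdot\delta$ and variance $\sum_ta_t^2\sigma_t^2/\widehat p_t>0$. It is nonzero almost surely and negative with probability $\Phi(-I(\widehat p))$. Proposition 2 gives (6).

By the law of large numbers, $\widehat p\to p>0$ in probability, and $I$ is continuous at $p$. The left side of (6) thus converges in probability to $K\Phi(-I(p))$. It always lies in $[0,K]$, so its expectation has the same limit. ∎

## D Proofs of the Regret Comparisons

### D.1 Correct model

For $\rho=0$ we have $\delta=h\psi$, and (5) gives the stated $I_R(w)$. By Cauchy–Schwarz,

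$$\Big(\sum_tp_tw_t\psi_t^2\Big)^2\le M\sum_tp_tw_t^2\psi_t^2\sigma_t^2,$$

with equality at $w^*$. The maximal index is therefore $h\sqrt M$, which exceeds $I_D$ by (8).

For $w\equiv1$, the index is $h(C_E+C_N)/\sqrt{C_E\sigma_E^2+C_N\sigma_N^2}$. It decreases strictly in $\sigma_N^2$ and equals $I_D$ at $\sigma_{N,*}^2$. This threshold is positive because $T_D/r^2>\sigma_E^2/C_E$ by (8). ∎

### D.2 The reversal

For the weights $w^*$, the numerator of (5) at $q=p$ is $h\{H_E+(1-\rho)H_N\}$ and the denominator is $\sqrt M$. The CATE index is therefore $I_R^*(\rho)$, and Proposition 3 gives both limits. The ordering follows from

$$I_R^*(\rho)-I_D=\frac{hH_N}{\sqrt M}\,(\rho_*-\rho),$$

and (8) gives $\rho_*>0$. This proves (a). The same computation at $q=\widehat p$, with (6), proves (b). ∎

## E Proof for Estimated Scores

Fix a fold, a type $t$ and an arm $j$. Write $D=\mathbf 1\{A=j\}$, $\mu=\mu_j(t)$ and $\lambda=\mathbb P(A=j\mid X=t)$, with estimates $\widehat\mu$ and $\widehat\lambda$. Up to sign, this arm contributes $\mu+D(Y-\mu)/\lambda$ to the score. Substituting the estimates changes that contribution by exactly

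$$\Big(\frac1{\widehat\lambda}-\frac1\lambda\Big)D(Y-\mu)\;-\;\frac{\widehat\mu-\mu}{\widehat\lambda}\,(D-\lambda)\;+\;\frac{(\widehat\mu-\mu)(\widehat\lambda-\lambda)}{\widehat\lambda}.\tag{10}$$

Since $|f(t)|\le\|f\|/\sqrt{p_t}$ and $\lambda,\widehat\lambda\ge\eta$, the first two coefficients are $o_p(1)$ and the last term is $o_p(n^{-1/2})$.

Sum (10) over the type-$t$ observations in the fold. The coefficients are common to these observations, so they factor out however they depend on the data. The variables $\mathbf 1\{X=t\}D(Y-\mu)$ and $\mathbf 1\{X=t\}(D-\lambda)$ are centered. Their variances are at most $\sigma_t^2$ and 1, the first because (1) gives $|D(Y-\mu)|\le|\Gamma-\tau_t|$ on $\{X=t\}$. By Chebyshev's inequality, their sums are $O_p(\sqrt n)$. The sum of (10) is therefore $o_p(\sqrt n)$.

Adding over arms and folds and dividing by $n\widehat p_t$ shows that $Z=s\sqrt n(\bar\Gamma-b)$ changes by $o_p(1)$.

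By (9) and $\widehat p\to p$, the vector $Z$ converges in law to $\mathcal N(\delta,\operatorname{diag}(\sigma_t^2/p_t))$. For non-Gaussian scores with uniformly bounded fourth moments, write

$$Z_t=\delta_t+\frac{s}{\widehat p_t\sqrt n}\sum_{i=1}^n\mathbf 1\{X_i=t\}(\Gamma_i-\tau_t).$$

The summand vectors are independent and centered, with covariance $\operatorname{diag}(p_t\sigma_t^2)$. Lyapunov's central limit theorem, applied to their linear combinations, gives the same limit.

With true or consistently estimated weights, the coefficient vector tends to $a(p)$ in probability. The estimated statistic $\widehat S$ therefore satisfies

$$s\sqrt n\,\widehat S=a(p)\cdot Z+o_p(1)=s\sqrt n\,S+o_p(1).$$

Its limit law is a nondegenerate normal, so $\mathbb P(\widehat S=0)\to0$ and $\mathbb P(s\widehat S<0)\to\Phi(-I(p))$. Proposition 2 holds for arbitrary scores and positive weights, and $\mathbb P(\widehat p>0)\to1$. The local regret is thus again $K\Phi(-I(p))$. ∎
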